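# A Sharp Threshold for Multi-Product Pricing with Pairwise Price Rules under the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Marginal Distribution Model with log-concave marginals, multi-product pricing is a convex problem in the market shares. A single rule, such as requiring two items to carry the same price, can destroy this convexity, and the existing remedy is mixed integer programming. We determine when rules on price differences actually make the problem hard.

Suppose that the hazard rates of the product marginals are nondecreasing and lie in $[a,b]$ over the admissible shares, that the outside option is regular, and that a uniform markup over cost satisfies the rules. If $b/a\le 3+2\sqrt2\approx5.83$, then every local optimum is global, and the problem can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. For every larger rational ratio, computing the optimal profit to inverse polynomial accuracy is NP-hard, even with exponential marginals and pure ordering rules.

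For rules that force markups to differ by $\Delta$, the threshold becomes $(b-a)(1/a-1/b+\Delta)\le4$. When $\Delta>1/b$, the positive result also needs a slope condition on the densities, which exponential marginals satisfy. The same threshold governs non-global local optima in logit pricing with product-specific price sensitivities.

## 1 Introduction

A firm is rarely free to price each product separately. Flavors of an item share a price, a large size must cost more than a small one, and an upgrade carries a fixed surcharge. Each of these rules bounds the difference between two prices. They are common in retail (see Harsha et al. [8]), and several appear in the fast food study of Yan, Cheng, Natarajan and Teo [18].

Yan et al. [18] price products with the Marginal Distribution Model (MDM), which describes demand by one univariate distribution for each alternative. Their method has two branches:

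- Without side constraints, profit is concave in the market shares for log-concave marginals, and they solve a linear program.
- With side constraints, they introduce binary variables and solve a mixed integer program.

We ask whether the second branch reflects real hardness. A small example shows what can go wrong.

**Example 1.** Two products with zero cost must have the same price. Their marginals are exponential, with survival functions $G_1(u)=0.05e^{-u}$ and $G_2(u)=0.5e^{-10u}$ on $[0.05,2]$. The outside marginal is uniform on $[0,0.001]$. The feasible shares lie on the curve $x_2=0.5(20x_1)^{10}$, which is not a convex set. With $S=G_1+G_2$, the common price is $u-0.001S(u)$ and the profit is $uS(u)-0.001S(u)^2$.

| $u$ | 0.05 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Profit | 0.0174 | 0.0229 | 0.0168 | 0.0184 | 0.0135 |

There is a local maximum in $(0.5,2)$. It is not global, since profit on that interval is at most $0.05/e+0.25e^{-5}<0.021$.

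The feasible shares in this example form a nonconvex set whenever the two rates differ. Yet if the rate 10 is replaced by any rate between 1 and 5.8, no choice of the coefficients produces a non-global local maximum.

In this paper, we show that this protection extends to any number of products and any network of pairwise rules that a uniform markup satisfies. It holds for all marginals whose hazard rates are nondecreasing and stay within a factor $3+2\sqrt2$, provided the outside option is regular. Beyond that factor, the problem is NP-hard. We also give the exact tradeoff for rules that exclude a uniform markup. The main tool is a change of variables that makes the Lagrangian concave and all the rules convex at once.

Section 2 discusses earlier work. Section 3 states the threshold and constructs the change of variables. Section 4 gives the algorithm and Section 5 the hardness result. Proofs are in Appendix A, and Appendix B treats the logit model.

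## 2 Literature Review

### 2.1 Pricing with Choice Models

Concavity of profit in the market shares was shown for the Multinomial Logit (MNL) model by Song and Xue [17] and Dong et al. [5], and for nested logit with a common sensitivity in each nest by Li and Huh [11]. Gallego and Wang [6] allow sensitivities to differ within a nest and obtain tractability by bounding their ratio. Their problem has no price rules.

MDM is due to Natarajan et al. [13] and was developed by Mishra et al. [12]. Yan et al. [18] prove the convexity result from which we start. On the negative side, Zhu et al. [19] show that pricing on a grid under a mixture of logits is NP-hard. Our hard instances have continuous prices and become convex when the rules are removed.

### 2.2 Pricing with Business Rules

Keller et al. [10] give convex formulations for attraction models with price constraints that can be written linearly in the shares. Davis et al. [3] solve nested logit pricing on a grid with quality orderings. Harsha et al. [8] handle a broad class of rules by mixed integer programming.

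The closest convexity result is that of Pham and Mai [14]. For MNL with product-specific sensitivities, they treat price bounds and caps on nonnegative combinations of prices. They admit pairwise rules when all sensitivities are equal (their Remark 2). In their nested logit work [15], such a rule likewise becomes linear when its two products share a sensitivity. To our knowledge, no earlier convexity result covers general pairwise rules with unequal sensitivities, and the complexity of MDM pricing with such rules has not been studied.

Several of our ingredients are classical. When all products share one price, the issue is whether a sum of single crossing functions is single crossing, a question answered by Quah and Strulovici [16]. For exponential demands with equal costs, that special case also follows from the Kantorovich inequality, which gives the same constant $3+2\sqrt2$. Lemma 1 uses the monotone likelihood ratio property of translates of a log-concave function. The encoding of cliques in Theorem 3 comes from the partially ordered knapsack problem (see Johnson and Niemi [9]).

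## 3 Multi-Product Pricing with MDM and Price Rules

### 3.1 Pricing Model

There are $N$ products with prices $p_j$ and costs $w_j$, and an outside option $0$ with $p_0=0$. Alternative $j$ has marginal distribution $F_j$, density $f_j$, survival function $G_j=1-F_j$ and hazard rate $h_j=f_j/G_j$. We absorb the price coefficient into the marginals. The MDM shares are

$$x_j=G_j(u_j),\qquad u_j=p_j+u_0,$$

where $u_0$ makes the shares sum to one.

As in [18], each share is confined to a range, such as the range of the data or a volume target. Equivalently, $u_j\in I_j=[l_j,r_j]$. On a neighborhood of $I_j$, we take $f_j$ to be positive and continuously differentiable.

A *rule* is a constraint $p_j-p_i\ge c$ with $i,j\ge1$, or equivalently $u_j-u_i\ge c$. Two opposite rules give an equality. Let $K$ be the polytope of vectors $u\in I_0\times\dots\times I_N$ that satisfy a given finite set of rules. The pricing problem is

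$$
\begin{aligned}
P^*=\max_{u\in K}\quad & P(u):=\sum_{j=1}^N(u_j-w_j)G_j(u_j)-u_0F_0(u_0)\\
\text{s.t.}\quad & E(u):=\sum_{j=1}^N G_j(u_j)-F_0(u_0)=0 .
\end{aligned}\tag{1}
$$

When $E(u)=0$, the objective equals $\sum_j(p_j-w_j)x_j$. We assume that (1) is feasible. The map $u\mapsto p$ is continuous and injective on the compact feasible set, so local optima in $u$ and in $p$ coincide.

The rules affect our results through one number, their *markup spread*:

$$\Delta=\min\Big\{\max_{j\ge1}(p_j-w_j)-\min_{j\ge1}(p_j-w_j)\ :\ p\text{ satisfies the rules}\Big\}.$$

This is the value of a linear program. We have $\Delta=0$ exactly when a uniform markup satisfies the rules. Examples are equal prices for variants of equal cost, price ladders that follow the cost order, and arbitrary ladders under revenue maximization.

### 3.2 The Threshold

We use the following conditions, with $0<a\le b$.

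**A1.** For $j\ge1$, the hazard rate $h_j$ is nondecreasing on $I_j$ and takes values in $[a,b]$.

**A2.** The outside option is *regular*: $u+F_0(u)/f_0(u)$ is nondecreasing on $I_0$.

**A3.** Either $\Delta\le1/b$, or $-f_j'/f_j\ge a$ on $I_j$ for all $j\ge1$.

Condition A2 is condition C2 of [18]. Both A2 and the monotonicity in A1 hold for log-concave densities (see Bagnoli and Bergstrom [1]). Exponential marginals with rates in $[a,b]$ satisfy A1 and A3 for every $\Delta$.

Write $L_\mu=P-\mu E$ for the Lagrangian.

**Theorem 1.** *Assume A1–A3 and*

$$(b-a)\Big(\frac1a-\frac1b+\Delta\Big)\le4. \tag{2}$$

*Then every local optimum of (1) is global, and $P^*=\min_\mu\max_{u\in K}L_\mu(u)$. When $\Delta=0$, condition (2) reads $b/a\le3+2\sqrt2$.*

In the unconstrained problem, the optimal markup of product $j$ is $1/h_j$ plus a term common to all products [18, Proposition 2]. Thus $1/a-1/b$ bounds the spread of the markups the seller would like, and $\Delta$ is the spread the rules impose. Condition (2) limits the sum of the two, multiplied by the spread of the sensitivities.

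The condition leaves considerable room for the standard families.

**Corollary 1.** *Assume A2 and $\Delta=0$. The conclusions of Theorem 1 hold in each of these cases:*

*(i) The product marginals are normal with a common variance and arbitrary means, and the admissible product shares lie in $[10^{-5},1/2]$.*

*(ii) The product marginals are logistic with a common scale and arbitrary means, and the admissible product shares are at most $0.8$.*

### 3.3 A Convexifying Change of Variables

Throughout this subsection we assume A1–A3 and (2), and fix $\mu$. The Lagrangian is separable:

$$L_\mu(u)=\sum_{j=0}^NR_j(u_j),\qquad R_0=(\mu-u_0)F_0(u_0),\qquad R_j=m_jG_j(u_j)\quad(j\ge1),$$

where $m_j=u_j-w_j-\mu$. The rules are invariant under a common price shift, so we can choose $d\in[0,\Delta]^N$ such that $w+d$ satisfies them. Put

$$t_j=m_j-d_j,\qquad t^-=\frac1b-\Delta,\qquad t^+=\frac1a .$$

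Condition (2) says that $(b-a)(t^+-t^-)\le4$. Define

$$\beta(t)=\begin{cases}\min\{b,\ a+1/(t^+-t)\},&t<t^+,\\ b,&t\ge t^+,\end{cases}\qquad \psi(t)=\int_t^\infty\exp\Big(-\int_0^s\beta\Big)\,ds .$$

The function $\beta$ is continuous and nondecreasing, with values in $[a,b]$. Hence $\psi$ is a decreasing convex bijection from $\mathbb R$ to $(0,\infty)$, and $\psi''=-\beta\psi'$. Our variables are

$$z_0=F_0(u_0),\qquad z_j=\psi(t_j)\quad(j\ge1). \tag{3}$$

One can view $z_j$ as the sales of product $j$ under a fictitious demand curve $\psi$ shared by all products. The monotonicity of $\beta$ takes care of the rules, and its size takes care of the objective.

**Lemma 1.** *The image of $K$ under (3) is convex. This remains true if the intervals $I_j$ are shortened.*

**Lemma 2.** *$R_0$ is concave in $z_0$. For $j\ge1$, $R_j$ is concave in $z_j$ on the part of $I_j$ where $m_j\ge0$. If $-f_j'/f_j\ge a$ on $I_j$, it is concave in $z_j$ on all of $I_j$.*

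It remains to deal with negative margins $m_j$. Vectors satisfying the rules are closed under componentwise maximum and minimum. Thus $K$ has a least element $\underline u$ and a greatest element $\bar u$. For $j\ge1$ let

$$\hat u_j=\min\{\bar u_j,\ w_j+d_j+\mu+t^-\},\qquad (Tu)_j=\max\{u_j,\hat u_j\}.$$

Set $(Tu)_0=u_0$ and $K_\mu=\{u\in K:Tu=u\}$.

**Lemma 3.** *(i) For $u\in K$, we have $Tu\in K_\mu$, and $L_\mu$ is nondecreasing along the segment from $u$ to $Tu$.*

*(ii) In the variables (3), $K_\mu$ is convex and $L_\mu$ is concave on it.*

*(iii) If $u\in K$ satisfies $\nabla L_\mu(u)\cdot(u'-u)\le0$ for all $u'\in K$, then $u$ maximizes $L_\mu$ over $K$.*

The constraint $E=0$ is generally nonlinear in $z$, and the variables (3) depend on $\mu$. This does no harm, because each local optimum of (1) supplies its own multiplier, to which Lemma 3(iii) applies.

## 4 Price Optimization below the Threshold

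### 4.1 Optimizing Prices

Suppose that $a$, $b$, the costs, the rules and the endpoints $l_j,r_j$ are rational. An oracle evaluates $F_j$ and $f_j$ to any requested precision. We are given an integer $\Lambda\ge2$ such that $G_j(r_j)\ge1/\Lambda$ for $j\ge1$, and $1/\Lambda\le f_0\le\Lambda$ on $I_0$. The *size* of the instance is the total bit length of these numbers.

An *$\epsilon$-solution* is a point $u\in K$ with $|E(u)|\le\epsilon$ and $P(u)\ge P^*-\epsilon$. Its prices obey the rules exactly. Every partial derivative of $E$ is at most $-\min\{a,1\}/\Lambda$. Moving from $u$ toward $\underline u$ or $\bar u$ therefore reaches an exactly feasible point within distance $\epsilon\Lambda/\min\{a,1\}$.

**Theorem 2.** *Under A1–A3 and (2), an $\epsilon$-solution of (1) can be computed in time polynomial in the size and $\log(1/\epsilon)$.*

The algorithm bisects on $\mu$. At each step it solves the convex program of Lemma 3(ii), then raises $\mu$ if $E>0$ at the solution and lowers $\mu$ if $E<0$. It needs no price grid and no integer variables.

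### 4.2 Price Floors and Caps

A bound on $p_j=u_j-u_0$ involves the outside option, so it is not a rule in our sense and Theorem 1 does not cover it. Such bounds can be added at the cost of a scan over the scalar $u_0$.

**Corollary 2.** *Assume A1–A3 and (2). Add rational floors and caps on the prices, and suppose the problem remains feasible. In time polynomial in the size, $(r_0-l_0)/\epsilon$ and $\log(1/\epsilon)$, one can find $u\in K$ such that $|E(u)|\le\epsilon$, each price bound is violated by at most $\epsilon$, and $P(u)$ is at least the constrained optimum minus $\epsilon$.*

## 5 Hardness above the Threshold

Both theorems fail as soon as (2) does, the second unless P = NP.

**Theorem 3.** *Fix rationals $0<a<b$ and $\Delta\ge0$ that violate (2). Consider instances of (1) that satisfy A2, have markup spread $\Delta$, have only rules of the form $p_i\le p_j$, and have exponential product marginals of rate $a$ or $b$.*

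*(i) Some such instance with two products has a local optimum that is not global.*

*(ii) Computing $P^*$ to within $N^{-5}$ is NP-hard. This holds even if the outside marginal is exponential and every number in the input, including $\Lambda$, has $O(\log N)$ bits.*

These instances satisfy A1–A3, so only (2) separates them from the tractable case. Part (ii) rules out even a running time polynomial in the size and $1/\epsilon$, unless P = NP.

The mechanism is as follows. Above the threshold, two products with a common price can have two equally good price levels, so the pair acts as a binary variable. Ordering rules impose precedence constraints on these variables. The outside option determines how much the seller wants to sell in total, which acts as a knapsack constraint.

## 6 Conclusion

Under A1–A3, condition (2) is the exact worst-case boundary of tractability for MDM pricing with pairwise price rules. It can be checked from the hazard rates and one linear program. When it holds, any method that finds a local optimum finds the best prices.

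Our results concern smooth marginals and continuous prices. They do not cover price grids, ratio rules, or rules that link a bundle to several components. We also leave open the best approximation ratio attainable above the threshold.

## Appendix A

### Lemma 1

**Proof.** Interval constraints remain intervals under (3). Consider a rule $u_j-u_i\ge c$. Since $w+d$ satisfies it, the number $s=(w_j+d_j)-(w_i+d_i)-c$ is nonnegative. The rule reads $t_i\le t_j+s$, or

$$z_i\ge\chi(z_j),\qquad \chi(z):=\psi(\psi^{-1}(z)+s).$$

At $z=\psi(t)$,

$$\chi'(z)=\frac{\psi'(t+s)}{\psi'(t)}=\exp\Big(-\int_t^{t+s}\beta\Big).$$

Because $\beta$ is nondecreasing and $s\ge0$, this is nonincreasing in $t$, hence nondecreasing in $z$. So $\chi$ is convex, and each rule defines a convex set. ∎

### Lemma 2

**Proof.** We have $dR_0/dz_0=\mu-u_0-F_0/f_0$, which is nonincreasing in $z_0$ by A2.

For the products we use two bounds on $\beta$:

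$$(\beta(t)-a)(t^+-t)\le1\quad(t<t^+),\qquad (b-\beta(t))(t-t^-)\le1\quad(t>t^-). \tag{4}$$

The first holds by definition. The second is trivial if $\beta(t)=b$. Otherwise $t^-<t<t^+$ and $\beta(t)=a+1/(t^+-t)$, and it follows from

$$\frac1{t^+-t}+\frac1{t-t^-}\ge\frac4{t^+-t^-}\ge b-a .$$

Drop the index $j$, and let primes denote derivatives in $t$. Since $\psi''=-\beta\psi'$, we have $d^2R/dz^2=(R''+\beta R')/(\psi')^2$. Differentiating $R=mG$ gives

$$R'=G(1-mh),\qquad \frac{R''+\beta R'}{G}=D:=(\beta-h)(1-mh)-h-mh'. \tag{5}$$

We show that $D\le0$, using $t\le m\le t+\Delta$, $a\le h\le b$ and $h'\ge0$.

*Case $m\ge1/h$.* If $m=1/h$, then $D\le-h$. Otherwise $0<m-1/h\le t-t^-$, and (4) gives

$$D\le h\big[(h-\beta)(m-1/h)-1\big]\le h\big[(b-\beta)(t-t^-)-1\big]\le0 .$$

*Case $m<1/h$.* Now $0<1/h-m\le t^+-t$, so (4) gives

$$(\beta-a)(1-mh)\le h. \tag{6}$$

If $m\ge0$, then $D\le(\beta-a)(1-mh)-h\le0$. If $m<0$, we use the hypothesis $-f'/f\ge a$. As $f=hG$, it says that $h'\le h(h-a)$. Therefore

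$$D\le(\beta-h)(1-mh)-h-mh(h-a)=(\beta-a)(1-mh)-h-(h-a),$$

which is nonpositive by (6). ∎

### Lemma 3

**Proof.** (i) The vector $\hat u$ is the minimum of two vectors that satisfy the rules, so $\hat u$ and $Tu$ satisfy them too. Also $u\le Tu\le\bar u$. Hence $Tu\in K_\mu$.

Wherever $u_j<\hat u_j$, we have $m_j<d_j+t^-\le1/b$, so $R_j'>0$ by (5). These are the only coordinates that move along the segment, and they increase.

(ii) The set $K_\mu$ is obtained from $K$ by shortening intervals, so Lemma 1 gives convexity. If the slope condition in A3 holds, Lemma 2 gives concavity directly. Otherwise $\Delta\le1/b$, that is, $t^-\ge0$. On $K_\mu$, each product coordinate is then either fixed at $\bar u_j$ or satisfies $m_j\ge t_j\ge t^-\ge0$ throughout. Lemma 2 applies again.

(iii) If $Tu\ne u$, the proof of (i) gives $\nabla L_\mu(u)\cdot(Tu-u)>0$, contrary to the hypothesis. So $u\in K_\mu$.

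Given $u'\in K$, let $u(\lambda)$, $0\le\lambda\le1$, be the curve from $u$ to $Tu'$ that is straight in the variables $z$. It is differentiable and lies in $K_\mu$. By (ii), $L_\mu(u(\lambda))$ is concave in $\lambda$. Its derivative at $0$ is

$$\lim_{\lambda\downarrow0}\nabla L_\mu(u)\cdot\frac{u(\lambda)-u}{\lambda}\le0 .$$

Thus $L_\mu(u)\ge L_\mu(Tu')\ge L_\mu(u')$. ∎

### Theorem 1

**Proof.** We use the multiplier rule under Robinson's constraint qualification [2, Section 3.1]. Suppose $u$ locally maximizes $P$ on $\{u\in K:E(u)=0\}$, where $P,E$ are continuously differentiable and $K$ is closed and convex. If $\nabla E(u)\cdot(u'-u)$ takes both signs as $u'$ ranges over $K$, then there is a $\mu$ with

$$\nabla L_\mu(u)\cdot(u'-u)\le0\qquad\text{for all }u'\in K. \tag{7}$$

Let $u$ be a local optimum of (1). All partial derivatives of $E$ are negative. If $u\notin\{\underline u,\bar u\}$, the choices $u'=\underline u$ and $u'=\bar u$ give both signs, so (7) holds for some $\mu$. If $u=\bar u$, take $\mu$ so large that every component of $\nabla L_\mu(u)$ is positive, and (7) holds again. The case $u=\underline u$ is symmetric.

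By Lemma 3(iii), $u$ maximizes $L_\mu$ on $K$. For every feasible $u'$,

$$P(u)=L_\mu(u)\ge L_\mu(u')=P(u').$$

So $u$ is globally optimal and $P^*=\max_KL_\mu$. An optimum exists by compactness, and $P^*\le\max_KL_{\mu'}$ for every $\mu'$. This proves the duality formula.

For $\Delta=0$, condition (2) is $(b/a)^2-6(b/a)+1\le0$, which for $b\ge a$ means $b/a\le3+2\sqrt2$. ∎

### Corollary 1

**Proof.** Both families have increasing hazard rates, and a common scale does not affect $b/a$.

For the standard normal, shares in $[10^{-5},1/2]$ correspond to arguments in $[0,4.27]$. We have $h(0)>0.79$, and the Mills ratio bound $h(u)\le u+1/u$ gives $h(4.27)<4.51$. The ratio is below $5.71$.

For the standard logistic, the hazard rate at share $x$ is $1-x\in[0.2,1]$. The ratio is at most $5$. ∎

### Theorem 2

**Proof.** Call a quantity *moderate* if its logarithm is at most polynomial in the size. By (5) and $R_0'=(\mu-u_0)f_0-F_0$, there is an explicit moderate $M$ such that all partial derivatives of $L_M$ are positive on $K$ and all those of $L_{-M}$ are negative. The functions $P$, $E$ and $L_\mu$, for $|\mu|\le M$, have moderate Lipschitz constants. We compute $\Delta$, $d$, $\underline u$ and $\bar u$ by linear programming. Fix a tolerance $\eta>0$.

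*Step 1: maximizing $L_\mu$ to within $\eta$, for rational $\mu$.* By Lemma 3 it suffices to work on $K_\mu$. This polytope is described by bounds and by inequalities $t_i\le t_j+s$ with $s\ge0$.

In a system of difference constraints, the implicit equalities are those on cycles of length zero in the constraint graph, where bounds are arcs to and from a ground node. A zero cycle through the ground node fixes its variables. Any other zero cycle has $s=0$ on every arc, so it identifies its variables, both in $t$ and in $z$. After these substitutions, the polytope is either a point or full-dimensional. In the latter case, linear programming finds an inscribed ball whose center and radius have polynomial bit length.

Next, $a(r_j-l_j)\le\int_{I_j}h_j\le\ln\Lambda$, and (2) implies $b<6a$. Hence $|\psi'|$ varies by a factor of at most $\Lambda^6$ over the range of $t_j$. After an affine rescaling of each $z_j$, the map (3) and its inverse have moderate Lipschitz constants. Both can be evaluated to any precision in polynomial time.

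The hypograph of $L_\mu$ in these variables, truncated from below, is therefore a convex body with a known inscribed ball, a known bounding ball and an approximate membership test. A linear function can be approximately maximized over such a body in time polynomial in the dimension and in the bit lengths of the two balls and the accuracy [7, Section 4.3]. We do so, map the answer back, and round it to a nearest point of $K_\mu$ in the maximum norm by linear programming. This yields an $\eta$-maximizer of $L_\mu$ over $K$.

*Step 2: bisection.* Maintain $\mu_1<\mu_2$ and $\eta$-maximizers $u^1,u^2$ of $L_{\mu_1},L_{\mu_2}$ with $E(u^1)\ge0\ge E(u^2)$. Start from $(-M,\underline u)$ and $(M,\bar u)$. The signs are correct because (1) is feasible.

At the midpoint, apply Step 1 and evaluate $E$ to within $\eta$. Either $|E|\le2\eta$ is certified and we stop, or the sign of $E$ is known and we replace the corresponding endpoint. Continue until $\mu_2-\mu_1\le\eta$.

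*Step 3: balancing the shares.* If Step 2 did not stop early, then $u^1$ and $u^2$ are both $(2N+1)\eta$-maximizers of $L_{\mu_1}$, because $|E|\le N$. Using $T$ and $z$ for $\mu_1$, join them by the segment from $u^1$ to $Tu^1$, the $z$-segment from $Tu^1$ to $Tu^2$, and the segment from $Tu^2$ to $u^2$.

By Lemma 3, every point of this path is a $(2N+1)\eta$-maximizer. The path has a moderate Lipschitz constant and $E$ changes sign along it. Bisection along the path, followed by rounding as in Step 1, finds a point with $|E|=O(\eta)$.

In either case we obtain $u\in K$ and $|\mu|\le M$ with $|E(u)|=O(\eta)$ and

$$P(u)=L_\mu(u)+\mu E(u)\ge\max_KL_\mu-O((N+M)\eta)\ge P^*-O((N+M)\eta).$$

Take $\eta$ to be a small constant times $\epsilon/(N+M)$. ∎

### Corollary 2

**Proof.** Let the bounds be $\underline p_j\le p_j\le\bar p_j$. Partition $I_0$ into intervals $[\lambda,\lambda']$ of length at most $\epsilon$. For each one, replace $I_0$ by $[\lambda,\lambda']$ and intersect each $I_j$ with $[\underline p_j+\lambda,\ \bar p_j+\lambda']$.

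Each subproblem has the form (1) and satisfies A1–A3 and (2). Its points violate the price bounds by at most $\epsilon$, and one subproblem contains the constrained optimum. Run the algorithm of Theorem 2, with accuracy $\epsilon/4$ and its polynomial time limit, on every subproblem whose polytope is nonempty. Evaluate $E$ and $P$ at the outputs to within $\epsilon/4$. Among outputs with estimated $|E|\le\epsilon/2$, return the one with the largest estimated profit. ∎

### Theorem 3

**Proof.** Constants depend only on $a$, $b$ and $\Delta$. Let $J=[t^-,t^+]=[1/b-\Delta,\ 1/a]$.

*Step 1: a pair with two best prices.* For $B>0$ define

$$\rho(t)=te^{-at}+B(t+\Delta)e^{-bt},\qquad S(t)=e^{-at}+Be^{-bt}.$$

In the interior of $J$,

$$\rho'(t)=a(t^+-t)e^{-at}\big(1-e^{g(t)-\theta}\big),\qquad g(t)=\ln\frac{t-t^-}{t^+-t}-(b-a)t,\qquad \theta=\ln\frac a{Bb}. \tag{8}$$

The derivative $g'$ is strictly convex and tends to $+\infty$ at both ends of $J$. Its minimum is $4/(t^+-t^-)-(b-a)$, which is negative because (2) fails. Thus $g$ rises from $-\infty$ to a value $g_1$, falls to a value $g_2<g_1$, and rises to $+\infty$.

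For $\theta\in[g_2,g_1]$, let $\tau_1<\tau_2$ be the smallest and largest roots of $g=\theta$. They are continuous in $\theta$. By (8), $\rho(\tau_1)>\rho(\tau_2)$ at $\theta=g_2$, and $\rho(\tau_1)<\rho(\tau_2)$ at $\theta=g_1$. Fix $\theta\in(g_2,g_1)$, and hence $B$, such that both values equal some $\rho^*$.

Then $\tau_1,\tau_2$ are the only maximizers of $\rho$ on $J$, and $\rho''(\tau_i)<0$ because $g'(\tau_i)>0$. Consequently, for some $\kappa>0$,

$$\rho^*-\rho(t)\ge\kappa\,\operatorname{dist}(t,\{\tau_1,\tau_2\})^2\qquad(t\in J). \tag{9}$$

The triple $(\tau_1,\tau_2,B)$ solves $\rho'(\tau_1)=\rho'(\tau_2)=\rho(\tau_1)-\rho(\tau_2)=0$. At the solution, the Jacobian of this system is triangular, with diagonal entries

$$\rho''(\tau_1),\qquad \rho''(\tau_2),\qquad (\tau_1+\Delta)e^{-b\tau_1}-(\tau_2+\Delta)e^{-b\tau_2}.$$

The last is positive, since $(t+\Delta)e^{-bt}$ is strictly decreasing on $J$. Newton's method from a fixed nearby rational point therefore computes these constants to any precision in time polynomial in the number of bits.

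A *pair of mass $\nu$* consists of two products required to have equal prices. Their common threshold is $u=t+\Delta$ with $t\in J$. The first has cost $\Delta$ and survival function $\nu e^{-at}$. The second has cost $0$ and survival function $\nu Be^{-bt}$. For small $\nu$, these are shifted exponential marginals. The pair contributes $\nu\rho(t)$ to $P$ and $\nu S(t)$ to $E$. Any collection of pairs with ordering rules has markup spread exactly $\Delta$, attained when all prices are equal.

*Step 2: part (i).* Increase $B$ slightly. The two nondegenerate maxima persist, and their heights now differ because the last Jacobian entry is nonzero. Take one pair of small mass $\nu$. Let the outside marginal be uniform on $[0,\eta]$, with $I_0=\eta\nu S(J)$. The feasible points are indexed by $t\in J$ and have profit $\nu\rho(t)-\eta\nu^2S(t)^2$. For small $\eta$, this still has two local maxima of different heights.

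*Step 3: the reduction.* Return to the value of $B$ from Step 1. Take an instance of CLIQUE with vertex set $V$, edge set $A$ and target $k$, where $2\le k\le|V|$ and $\binom k2\le|A|$. By adding isolated vertices, we may assume that $|V|$ is large.

Call the elements of $V\cup A$ *items*. Give each vertex weight $\omega_v=|A|+1$ and each edge weight $\omega_e=1$. Let $\Omega$ be the total weight and put

$$\omega^*=k(|A|+1)+\binom k2 .$$

A set of items is *closed* if it contains the endpoints of each of its edges. A set of weight $\omega^*$ must have exactly $k$ vertices and $\binom k2$ edges. So a closed set of weight $\omega^*$ exists if and only if there is a $k$-clique.

Write $S_i=S(\tau_i)$, so that $S_1>S_2>0$. Define $\gamma$ by

$$\gamma\big(\omega^*S_1+(\Omega-\omega^*)S_2\big)=\tfrac12 .$$

For each item $q$, create a pair of mass $\gamma\omega_q$ with variable $t_q$. Whenever $v$ is an endpoint of $e$, require the price of pair $v$ to be at most that of pair $e$, that is, $t_v\le t_e$. There are $N=2(|V|+|A|)$ products. We have $\gamma\Omega=\Theta(1)$ and $\Omega\le N^2$. Every mass is $O(1/|V|)$, so the marginals are valid.

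For the outside option take $F_0(u)=1-\frac12e^{-au-1}$ on $I_0=[-3/(2a),-1/(2a)]$. With $y=F_0(u_0)$,

$$-u_0F_0(u_0)=\frac ya\big(1+\ln(2-2y)\big).$$

At $y=1/2$, which is interior to $F_0(I_0)$, this function has value $1/(2a)$ and derivative zero. Its second derivative is everywhere at most $-2/a$. In particular, A2 holds.

Let $U=\gamma\Omega\rho^*+1/(2a)$ and $\delta_q=\operatorname{dist}(t_q,\{\tau_1,\tau_2\})$. By (9), every $u\in K$ satisfies

$$U-P(u)\ge\kappa\gamma\sum_q\omega_q\delta_q^2+\frac1a\Big(y-\frac12\Big)^2. \tag{10}$$

*Step 4: the gap.* If there is a $k$-clique, set $t_q=\tau_1$ on its vertices and edges, $t_q=\tau_2$ elsewhere, and $y=1/2$. This point is feasible and has profit $U$.

Suppose there is no $k$-clique, and let $u\in K$. The set $Q=\{q:t_q\le(\tau_1+\tau_2)/2\}$ is closed, so its weight differs from $\omega^*$ by at least one. Rounding each $t_q$ to $\tau_1$ on $Q$ and to $\tau_2$ elsewhere gives total sales

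$$\tfrac12+\gamma(S_1-S_2)\big(\omega(Q)-\omega^*\big).$$

Since $S$ is Lipschitz on $J$,

$$\gamma(S_1-S_2)\le|E(u)|+\Big|y-\frac12\Big|+C\gamma\sum_q\omega_q\delta_q\le|E(u)|+C'\sqrt{U-P(u)} .$$

The last step uses (10), the Cauchy–Schwarz inequality and $\gamma\Omega=O(1)$. The left side is at least a constant times $N^{-2}$. Hence, for large $N$, $|E(u)|=O(N^{-6})$ implies $P(u)\le U-cN^{-4}$ for a constant $c>0$.

*Step 5: rational data.* Replace $B$ and $\gamma$ by rationals of $O(\log N)$ bits, with relative error at most $N^{-6}$. This changes $P$ and $E$ by $O(N^{-6})$ uniformly on $K$. The number $\Lambda$ can be taken polynomial in $N$.

The rounded instance is feasible. Indeed, some common value of all the $t_q$ in $[\tau_1,\tau_2]$ gives sales $1/2$ before rounding, and $u_0$ can absorb the error. The same adjustment of $u_0$ shows that $P^*\ge U-O(N^{-6})$ if there is a $k$-clique. Otherwise, Step 4 gives $P^*\le U-cN^{-4}+O(N^{-6})$. For large $N$, an estimate of $P^*$ within $N^{-5}$ distinguishes the two cases. ∎

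## Appendix B

### Pricing with Logit Demand and Unequal Sensitivities

Let $G_j(p_j)=e^{v_j-b_jp_j}$ with $b_j\in[a,b]$, and consider the MNL profit

$$\Pi(p)=\frac{\sum_j(p_j-w_j)G_j(p_j)}{1+\sum_jG_j(p_j)} .$$

We allow pairwise rules of markup spread $\Delta$, floors and caps on individual prices, and caps on nonnegative linear combinations of prices. The case $a=b$ is the one treated by Pham and Mai [14].

**Proposition 1.** *If (2) holds, every local maximum of $\Pi$ under these constraints is global. If (2) fails, some instance with two products has a local maximum that is not global.*

**Proof.** Assume (2). Let $p^*$ be a local maximum and set $\mu=\Pi(p^*)$. As in Dinkelbach [4],

$$\Pi(p)\le\mu\iff\sum_j(p_j-w_j-\mu)G_j(p_j)\le\mu ,$$

with equality at $p^*$. So $p^*$ locally maximizes the sum on the right.

Apply (3) to the product coordinates, with $u_j=p_j$. The proof of Lemma 2 does not use $G_j\le1$, and here $h_j=-f_j'/f_j=b_j$. The sum is therefore concave in $z$ everywhere. The rules and price bounds are convex in $z$ by Lemma 1. The remaining caps are convex because $\psi^{-1}$ is convex. Thus $p^*$ maximizes the sum globally, and $\Pi(p)\le\mu$ for every feasible $p$.

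If (2) fails, use the pair from Step 2 of the proof of Theorem 3, with its survival functions as the attractions $G_j$. That construction does not require rational parameters. Then $\Pi/\nu=\rho/(1+\nu S)$ converges uniformly to $\rho$ on $J$ as $\nu\to0$. For small $\nu$, it has two local maxima of different heights. ∎
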